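# Optimal error bounds for two classes of merit functions for the affine second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (Math Meth Oper Res 64:495–519, 2006) showed that two classes of merit functions give error bounds for the second-order cone complementarity problem under joint strong monotonicity. For solvable problems with affine data, we remove monotonicity altogether and find the best worst-case Hölder exponents on bounded sets. On one cone of dimension $n\ge3$, the exponent for the residual of the first class is exactly $1/(4n-4)$. For the residual of the second class it is exactly $1/(2n-1)$ if $n$ is odd and $1/(2n-2)$ if $n$ is even. On a product of $N$ cones of dimensions $n_i\ge3$, the reciprocal of either exponent is $(n_1\cdots n_N)^2/\max_i n_i$, up to a factor $C^N$ with $C$ absolute. Under the $R_0$-condition the error bounds become global and the level sets are bounded. All our extremal examples satisfy this condition.

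**Keywords** Error bound · Hölder exponent · Level set · Matrix pencil · Merit function · Second-order cone

**AMS subject classifications** 90C33 · 14P10

## 1 Introduction

Given $F,G:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ such that
$$H(\zeta):=(F(\zeta),G(\zeta))\in\Omega:=\{(x,y)\in\mathcal K\times\mathcal K\mid\langle x,y\rangle=0\}.\tag{1}$$
Here $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid\|x_2\|\le x_1\}$ and
$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}\times\mathbb R^{n_0}_+,\qquad n_1\ge\cdots\ge n_N\ge3,\quad N\ge1,\quad n_0\ge0.\tag{2}$$
We denote the solution set by $S$ and the projection onto $\mathcal K$ by $(\cdot)_+$. The Jordan product is defined on each factor by $x\circ y=(\langle x,y\rangle,\,y_1x_2+x_1y_2)$.

Following Luo and Tseng (1997) and Tseng (1998), Chen (2006) studied the merit functions
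$$f_{\rm LT}=\psi_0(\langle F,G\rangle)+\psi(F,G),\qquad \widehat{f_{\rm LT}}=\tfrac12\|(F\circ G)_+\|^2+\psi(F,G).$$
We take $\psi_0(t)=\max\{0,t\}^\beta/\beta$ with $\beta\ge2$. We allow any $\psi$ that vanishes on $\Omega$ and dominates a positive multiple of
$$\psi_1(x,y)=\tfrac12\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big).$$
Both of Chen's examples of $\psi$ qualify. The two classes control the first two of the residuals
$$\begin{aligned}r(x,y)&=\max\{0,\langle x,y\rangle\}+\|(-x)_+\|+\|(-y)_+\|,\\ \hat r(x,y)&=\|(x\circ y)_+\|+\|(-x)_+\|+\|(-y)_+\|,\\ r_{\rm NR}(x,y)&=\|x-(x-y)_+\|,\end{aligned}$$
the third being the natural residual. Indeed, on all of $\mathbb R^n$,
$$r(H)\le C\big(f_{\rm LT}^{1/\beta}+f_{\rm LT}^{1/2}\big),\qquad \hat r(H)\le C\,\widehat{f_{\rm LT}}^{\,1/2}.\tag{3}$$

Chen (2006, Propositions 4.1–4.4) proved that $r(H)$ and $\hat r(H)$ bound a multiple of the squared distance to the solution if $F,G$ are jointly strongly monotone. He obtained bounded level sets from joint monotonicity, strict feasibility and coercivity of $\|H\|$, and suggested that the uniform Jordan $P$-property might also suffice.

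These hypotheses have since been relaxed. Chen (2007) used the uniform $P^*$-property for error bounds and the $R_{01}$- and $R_{02}$-properties for level sets; see Liu et al. (2006) for symmetric cones. Related merit functions were treated by Chi et al. (2013) under a uniform Cartesian $P$-property and by Miao and Chen (2013) under conditions of $R_0$-type. Ye and Zhou (2018) gave sufficient conditions for local Lipschitzian bounds. For affine problems over polyhedral cones, such bounds need no condition (Robinson 1981).

For the SOCCP without further hypotheses, the explicit exponents known to us come from effective Łojasiewicz inequalities, and they are exponentially small in $n$ (Kollár 1999; Li et al. 2015; Basu and Mohammad-Nezhad 2024). For example, an affine problem on $\mathcal K^n$ consists of four inequalities and one equation of degree at most two. Li et al. (2015, Corollary 3.8) then give the exponent $1/(3\cdot6^{n+4})$.

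We determine the true exponents for affine data. Call $\kappa>0$ *admissible* for a residual $\varrho$ if, for all affine $F,G$ with $S\neq\emptyset$ and every bounded set $B$, there is $C$ such that
$$\operatorname{dist}(\zeta,S)^\kappa\le C\varrho(H(\zeta))\qquad\forall\zeta\in B.\tag{4}$$
Let $\theta,\hat\theta,\theta_{\rm NR}$ be the infima of the admissible numbers for $r,\hat r,r_{\rm NR}$. They depend only on $\mathcal K$. For $\mathcal K=\mathcal K^n$ with $n\ge3$, Propositions 4.1 and 5.1 show that the infima are attained and
$$\boxed{\ \theta=4n-4,\qquad\hat\theta=\begin{cases}2n-1,&n\text{ odd},\\2n-2,&n\text{ even},\end{cases}\qquad\theta_{\rm NR}=2n-2.\ }\tag{5}$$
For the general cone (2), put $\Pi=n_1n_2^2\cdots n_N^2$. Propositions 4.2 and 5.2 show that
$$\boxed{\ \max\Big\{\prod_{i=1}^N(n_i-1),\ 48^{1-2N}\,\Pi\Big\}\le\theta_{\rm NR}\le\hat\theta\le\theta\le3\cdot13^N\,\Pi.\ }\tag{6}$$
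Thus a fixed number $N$ of cones of dimension $m$ gives the order $m^{2N-1}$, rather than the order $m^N$ that (5) might suggest.

An affine pair $F,G$ satisfies the *$R_0$-condition* if $H(u)-H(0)\in\Omega$ implies $u=0$. Since $x\circ y=0$ on $\Omega$, this follows from joint strong monotonicity and from each of the uniform $P$-type properties above. Proposition 4.3 gives global error bounds and bounded level sets under this condition.

In what follows, $\alpha\lesssim\alpha'$ means $\alpha\le C\alpha'$, where $C$ may depend on the fixed data but not on the variable point. We write $e$ for the identity of the Jordan product and $\partial\mathcal K^n$ for the boundary of $\mathcal K^n$.

## 2 Preliminaries

On a single cone, let $J=\operatorname{diag}(1,-1,\dots,-1)=2ee^{\rm T}-I$ and $\det(x)=x^{\rm T}Jx$. The following facts are standard.

**Property 2.1** *On a single cone, $x\circ Jx=\det(x)e$. If $x\ne0$, then $(x,y)\in\Omega$ if and only if $x\in\mathcal K^n$ and $y=sJx$ with $s\ge0$ and $s\det(x)=0$.*

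**Lemma 2.1** *For the cone (2), on bounded subsets of $\mathbb R^{2n}$,*
$$r_{\rm NR}^2\lesssim r\lesssim\hat r\lesssim\operatorname{dist}(\cdot,\Omega)\lesssim r_{\rm NR}\lesssim\operatorname{dist}(\cdot,\Omega).$$
*In particular, $\theta_{\rm NR}\le\hat\theta\le\theta\le2\theta_{\rm NR}$.*

*Proof* Put $x'=(x-y)_+$ and $y'=(y-x)_+$. Then $(x',y')\in\Omega$, and $u:=x-x'=y-y'$ has norm $r_{\rm NR}(x,y)$. This gives the fourth inequality. The first follows from
$$\|u\|^2=\langle x,y\rangle-\langle x,y'\rangle-\langle x',y\rangle\le\langle x,y\rangle+\|(-x)_+\|\|y'\|+\|(-y)_+\|\|x'\|.$$
The second follows from $\langle x,y\rangle=\langle e,x\circ y\rangle\le\langle e,(x\circ y)_+\rangle$. The other two hold because $\hat r$ and $r_{\rm NR}$ are locally Lipschitz and vanish on $\Omega$. □

If $H$ is affine with range $\mathcal M$, a right inverse of its linear part gives
$$\operatorname{dist}(\zeta,S)\lesssim\operatorname{dist}(H(\zeta),\mathcal M\cap\Omega).\tag{7}$$

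The *degree* of a Zariski locally closed set $V\subseteq\mathbb C^m$ is the sum of the degrees of the irreducible components of its closure. Parts (a)–(c) below are in Heintz (1983). Part (d) follows from (b) and the degree of the Segre variety (Harris 1992).

**Property 2.2**

(a) *Degree is subadditive under unions, and submultiplicative under intersections and Cartesian products.*

(b) *The closure of an affine image of $V$ has degree at most $\deg V$.*

(c) *If $V$ is not dense, a nonzero polynomial of degree at most $\deg V$ vanishes on $V$.*

(d) *If a map on $\mathbb C^a\times\mathbb C^b$ is affine in each of its two arguments, the closure of its range has degree at most $\binom{a+b}{b}$.*

## 3 Subspaces, pencils and critical values

The first two lemmas concern a single cone. Property 2.1 turns an affine problem into a question about a matrix pencil, a reduction also used by Zhang and Yang (2014).

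For a nonzero subspace $L\subseteq\mathbb R^n$, let $a(L)$ be the projection of $e$ onto $L$, and put $\lambda(L)=2\|a(L)\|^2-1$. On $L$ we have $\det(x)=2\langle a(L),x\rangle^2-\|x\|^2$. This form has eigenvalues $\lambda(L),-1,\dots,-1$.

**Lemma 3.1** *Let $x\in\mathcal K^n$ be a unit vector. Put $\lambda=\lambda(L)$, $d=\operatorname{dist}(x,L)$ and $\delta=d+\det(x)$. The following estimates hold with absolute constants.*

(a) *If $\lambda=0$, or if $\lambda>0$ and $\dim L\ge2$, then $\operatorname{dist}(x,L\cap\partial\mathcal K^n)\lesssim\sqrt\delta$. If $\lambda=0$ and $\dim L=1$, this distance is $\lesssim d$.*

(b) *If $\lambda<0$, or if $\lambda>0$ and $\dim L=1$, then $\operatorname{dist}(x,\mathbb R_+a(L))\lesssim\sqrt\delta$ and $|\lambda|\lesssim\delta$. If $\lambda<0$, then $|\lambda|\lesssim d$.*

*Proof* We may assume $d<1/4$. The projection $x'$ of $x$ onto $L$ then satisfies $\langle x',a(L)\rangle=\langle x',e\rangle>1/4$. Write $x'=\alpha u+w$, where $u=a(L)/\|a(L)\|$, $w\perp u$ and $1/4<\alpha\le1$. Since $|\det(x')-\det(x)|\le2d$,
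$$-2d\le\lambda\alpha^2-\|w\|^2\le2\delta.$$
This proves (b), because $w=0$ when $\dim L=1$.

For (a), replace $w$ by a vector of $L\cap u^\perp$ of length $\alpha\sqrt\lambda$, keeping its direction if $w\ne0$. The resulting point lies in $L\cap\partial\mathcal K^n$. Its distance from $x'$ is $|\alpha\sqrt\lambda-\|w\||\le\sqrt{2\delta}$, and is zero if $\dim L=1$. □

**Lemma 3.2** *Let $A(\sigma)=A_0+\sigma A_1$ be a real matrix pencil with $n\ge3$ columns. Suppose that $E=\ker A_0$ contains a unit vector $x^*\in\partial\mathcal K^n$, and fix $\nu\in\{0,1\}$. For unit $x\in\mathcal K^n$ and $\sigma\ne0$, put*
$$\varepsilon=\|A(\sigma)x\|+|\sigma|^\nu\det(x),$$
$$D=\min\big\{|\sigma|+\operatorname{dist}(x,E\cap\partial\mathcal K^n),\ \operatorname{dist}(x,\ker A(\sigma)\cap\partial\mathcal K^n)\big\}.$$
*Then $D^\kappa\lesssim\varepsilon$ for all $(x,\sigma)$ near $(x^*,0)$ with $\varepsilon\le\sigma^2$. Here $\kappa=2n-1$ if $\nu=1$ and $n$ is odd, and $\kappa=2n-2$ otherwise.*

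*Proof* Since $x^*\in E$, Lemma 3.1(a) applies to $E$. We have $\operatorname{dist}(x,E)\lesssim\|A_0x\|\lesssim|\sigma|$ and $\det(x)\le|\sigma|$. Hence
$$D^2\lesssim|\sigma|.\tag{8}$$
It is therefore enough, though not necessary, to establish
$$|\sigma|^{n-2}D^2\lesssim\varepsilon,\tag{9}$$
because (8) and (9) give $D^{2n-2}\lesssim\varepsilon$.

For small $\sigma\ne0$, the matrix $A(\sigma)$ has a constant rank $\rho$. Its kernel $L_\sigma$ is the kernel of a submatrix $B(\sigma)$ formed by $\rho$ fixed rows. Write the vector of maximal minors of $B(\sigma)$ as $\sigma^k\pi(\sigma)$, where $\pi(0)\neq0$ and $\deg\pi\le\rho-k$. If $\rho=0$, take $k=0$ and $\pi=1$. The singular values of $B(\sigma)$ are bounded and have product $|\sigma|^k\|\pi(\sigma)\|$. Thus
$$|\sigma|^kd\lesssim\varepsilon,\qquad d:=\operatorname{dist}(x,L_\sigma).\tag{10}$$

*Case 1: $\rho=n$.* Here $d=1$. If $\dim E=1$, Lemma 3.1(a) gives $D\lesssim|\sigma|$, so $D^n\lesssim\varepsilon$. If $\dim E\ge2$, two singular values of $B(\sigma)$ are $O(|\sigma|)$. The smallest is then $\gtrsim|\sigma|^{k-1}$. Hence $|\sigma|^{n-1}\lesssim\varepsilon$, and (8) gives (9).

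From now on let $\rho<n$. After reordering and changing signs, $\pi(\sigma)$ is the Plücker vector of $L_\sigma$. Since $\pi(0)\neq0$, the family $L_\sigma$ extends analytically to $\sigma=0$, with a limit $L_0\subseteq E$.

*Case 2: $x^*\notin L_0$.* Then $d\gtrsim1$ and $k\le n-1$, so (8) and (10) give (9).

*Case 3: $x^*\in L_0$ and $k=n-1$.* Now $\pi$ is constant, $L_\sigma=\mathbb Rx^*$ and $A_1x^*=0$. Therefore $D\lesssim d$ and $\|A_0x\|\lesssim\varepsilon+|\sigma|d$. Lemma 3.1(a), applied to $E$, gives
$$D^2\lesssim\sigma^2+|\sigma|d+\varepsilon/|\sigma|.$$
Use this estimate if $d\ge|\sigma|$, and use $D\lesssim d$ otherwise. In both cases $D^2\lesssim|\sigma|d+\varepsilon/|\sigma|$. Since $n\ge3$, (10) now yields (9).

*Case 4: $x^*\in L_0$ and $k\le n-2$.* With $\delta=d+\det(x)$, we have
$$|\sigma|^{\max\{k,\nu\}}\delta\lesssim\varepsilon.\tag{11}$$
As $\max\{k,\nu\}\le n-2$, (9) holds whenever $D^2\lesssim\delta$. This settles the case in which $L_\sigma$ falls under Lemma 3.1(a).

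Suppose that $L_\sigma$ falls under Lemma 3.1(b). Since $x^*\in L_0$, we have $\lambda(L_0)\ge0$. Strict inequality would force $\dim L_0\ge2$ and would put $L_\sigma$ under (a) for small $\sigma$. So $\lambda(L_0)=0$, and $a(L_0)$ is a positive multiple of $x^*$. Because $a(L_\sigma)=a(L_0)+O(|\sigma|)$, Lemma 3.1(b) gives $D\lesssim|\sigma|+\sqrt\delta$. If $|\sigma|\le\sqrt\delta$, we are done. Otherwise $D\lesssim|\sigma|$, and it suffices to prove $|\sigma|^\kappa\lesssim\varepsilon$.

By the Cauchy–Binet formula, $g(\sigma):=\lambda(L_\sigma)\|\pi(\sigma)\|^2$ is a signed sum of the squares of the entries of $\pi(\sigma)$. It is a nonzero polynomial, so its order of vanishing $b$ at $0$ satisfies $b\le2(n-1-k)$.

If $\lambda(L_\sigma)<0$, Lemma 3.1(b) and (10) give $|\sigma|^{k+b}\lesssim\varepsilon$, with $k+b\le2n-2$.

If $\lambda(L_\sigma)>0$, then $L_\sigma=\mathbb R\pi(\sigma)$. Lemma 3.1(b) and (11) give $|\sigma|^{\max\{k,\nu\}+b}\lesssim\varepsilon$. This power is at most $2n-2$ unless $k=0$, $\nu=1$ and $b=2n-2$, when it equals $2n-1$. In that event $\det(\pi(\sigma))=g(\sigma)=c\sigma^{2n-2}$ identically, with $c>0$. The first entry of $\pi$ then has degree $n-1$ and no real zero. Hence $n$ is odd. □

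We turn to the general cone (2). Put
$$\Theta=8(2n_1+1)\prod_{i=2}^N4(n_i+1)(2n_i+1)\le19\cdot13^{N-1}\,\Pi.\tag{12}$$
A *critical value* of a smooth map is its value at a point where the differential is not onto.

**Lemma 3.3** *The set $\Omega$ is a finite union of smooth manifolds $M$ with the following property. For every affine map $\Lambda:\mathbb R^{2n}\to\mathbb R^m$ with $m\ge1$, a nonzero real polynomial of degree at most $\Theta$ vanishes at all critical values of $\Lambda|_M$.*

*Proof* We take products of pieces, one from each factor of $\mathcal K$. By Property 2.1, the complementarity set of a factor splits into finitely many pieces. Each piece is open in the real part of a complex manifold $Z$ of one of three types:

1. a linear subspace;
2. $\{(x,0)\mid x\ne0,\ \det(x)=0\}$, or its mirror image;
3. $\{(x,sJx)\mid x\ne0,\ \det(x)=0,\ s\in\mathbb C\}$.

Only type 1 occurs for half-lines. In every case the complex tangent space is the complexification of the real one.

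Let $\mathcal N(Z)$ be the set of pairs consisting of a point of $Z$ and a covector annihilating the tangent space there. For type 1 it has degree 1. For type 2 it consists of the points $(x,0,\mu Jx,\eta)$ with $x\neq0$ and $\det(x)=0$. By Property 2.2(a),(d), its degree is at most $2(2n_i+1)$. For type 3 it is the intersection of the locally closed set
$$\{(x,\ sJx,\ \mu Jx-sJ\eta,\ \eta)\mid x\ne0,\ \eta\in\mathbb C^{n_i},\ s,\mu\in\mathbb C\}$$
with the quadrics $x^{\rm T}Jx=0$ and $\eta^{\rm T}Jx=0$. The parametrization is affine in $(x,\eta)$ and affine in $(s,\mu)$. So the degree is at most $4\binom{2n_i+2}{2}=4(n_i+1)(2n_i+1)$. In the same way, the subset on which $\mu\in\{0,1\}$ has degree at most $8(2n_i+1)$.

Now let $M$ be a product of pieces and let $Z$ be the corresponding product. Put $V=\mathcal N(Z)$, except that we impose $\mu\in\{0,1\}$ in the first factor if that factor has type 3. Then $\deg V\le\Theta$. Every element of $\mathcal N(Z)$ can be brought into $V$ by multiplying its covector by a nonzero scalar.

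If the linear part $\Lambda_0$ of $\Lambda$ is not onto, the range of $\Lambda$ lies in a hyperplane and we are done. Otherwise the complex critical values of $\Lambda|_Z$ form the set
$$\{\Lambda(z)\mid(z,\xi)\in V,\ 0\ne\xi\in\operatorname{range}\Lambda_0^{\rm T}\}.$$
This set is constructible, and it has measure zero by Sard's theorem. Its Zariski closure is therefore proper, and has degree at most $\Theta$ by Property 2.2(a),(b). Take a nonzero real or imaginary part of the polynomial in Property 2.2(c). □

Kollár (1999) combined a maximum norm with degree bounds to estimate growth at an isolated zero. The next proof also uses a maximum norm, but allows nonisolated solutions.

**Lemma 3.4** *If an affine subspace $\mathcal M$ meets $\Omega$, then $\operatorname{dist}(a,\mathcal M\cap\Omega)^\Theta\lesssim\operatorname{dist}(a,\mathcal M)$ for $a$ in any bounded subset of $\Omega$.*

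*Proof* Describe $\mathcal M$ by affine inequalities $g_i\le0$, $1\le i\le m$. Consider each manifold $M$ of Lemma 3.3, each $I\subseteq\{1,\dots,m\}$ and each nonempty $I'\subseteq\{1,\dots,2n\}$. Let $W$ be the polynomial given by that lemma for $z\mapsto(g_I(z),z_{I'})$. There are finitely many such $W$.

Choose generic positive weights $w\in\mathbb R^m$, so that no $W(w_I,\cdot)$ is the zero polynomial. For each $W$ we can then write
$$W(\varepsilon w_I,\xi)=\varepsilon^k\big(U(\xi)+\varepsilon R(\varepsilon,\xi)\big),\qquad U\ne0,\quad\deg U\le\Theta,\tag{13}$$
with polynomials $U,R$. Next choose generic positive weights $v\in\mathbb R^{2n}$, so that the top-degree form of each $U$ is nonzero at all the points $(\pm v_j)_{j\in I'}$. Put
$$h(z)=\max\{0,\max_ig_i(z)/w_i\},\qquad\varphi(\varepsilon)=\min_{z\in\Omega,\ h(z)\le\varepsilon}\ \max_j\frac{|z_j-a_j|}{v_j}.$$

The local minimum values of $h|_\Omega$ form a semialgebraic set. This set is countable, since each such value is the minimum over the part of $\Omega$ in a rational ball. Hence it is finite and misses some interval $(0,\varepsilon_0]$, which does not depend on $a$.

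The function $\varphi$ is continuous on $[0,\varepsilon_0]$. Right continuity follows from compactness. Left continuity holds because every point of $\Omega$ with $h=\varepsilon\in(0,\varepsilon_0]$ is a limit of points of $\Omega$ with $h<\varepsilon$.

Put $\delta=h(a)\lesssim\operatorname{dist}(a,\mathcal M)$. We must show that $\varphi(0)\lesssim\delta^{1/\Theta}$. Since $\varphi(0)$ is bounded, we may assume that $\delta$ is small.

Let $0<t<\varphi(0)$. As $\varphi(\delta)=0$, there is $\varepsilon\in(0,\delta)$ with $\varphi(\varepsilon)=t$. Let $z$ attain this minimum, choose $M\ni z$, and put
$$I=\{i\mid g_i(z)=\varepsilon w_i\},\qquad I'=\{j\mid|z_j-a_j|=tv_j\}.$$
Then $z$ is a critical point of $(g_I,z_{I'})$ on $M$. Otherwise we could move within $M$, keeping $g_I$ fixed and bringing every $z_j$, $j\in I'$, closer to $a_j$. That would contradict minimality.

Write $z_{I'}=a_{I'}+t\tilde v$, where $\tilde v_j=\pm v_j$. By (13),
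$$|U(a_{I'}+t\tilde v)|\lesssim\delta.$$
For small $\delta$ this excludes constant $U$. Otherwise $U(a_{I'}+t\tilde v)$ is a polynomial in $t$ of degree at most $\Theta$, whose leading coefficient is nonzero and independent of $a$. So $t$ lies within $O(\delta^{1/\Theta})$ of one of its complex roots.

Thus $(0,\varphi(0))$ is covered by intervals of length $O(\delta^{1/\Theta})$, and their number is bounded independently of $a$. □

## 4 Error bound and bounded level sets

**Proposition 4.1** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $F,G$ be affine with $S\ne\emptyset$. Then (4) holds on every bounded set in each of the following cases.*

(a) *$\varrho=r_{\rm NR}$ and $\kappa=2n-2$.*

(b) *$\varrho=\hat r$, with $\kappa=2n-1$ for odd $n$ and $\kappa=2n-2$ for even $n$.*

(c) *$\varrho=r$ and $\kappa=4n-4$.*

*Proof* Part (c) follows from (a) and Lemma 2.1. We prove (a) and (b) together. Let $\mathcal M=H(\mathbb R^n)$ and $\mathcal C=\operatorname{span}\mathcal M$. We claim that
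$$\operatorname{dist}(z,\mathcal C\cap\Omega)^\kappa\lesssim\varrho(z)\qquad\text{for bounded }z\in\mathcal C.\tag{14}$$

This claim and (7) give the result if $0\in\mathcal M$. Otherwise $\mathcal M=\{z\in\mathcal C\mid h(z)=1\}$ for a linear function $h$. If $z\in\mathcal M$ has small residual, let $z'$ be a nearest point of $\mathcal C\cap\Omega$. Then $z'/h(z')$ lies in $\mathcal M\cap\Omega$, at distance $O(\|z-z'\|)$ from $z$. If the residual is not small, (4) is trivial.

We have $t^2\varrho(z)\lesssim\varrho(tz)$ for bounded $t>0$, and $\kappa\ge2$. So it suffices to prove (14) when the larger of the norms of the two components of $z$ is 1. By compactness and symmetry, we need only work near a point $z^*=(x^*,y^*)\in\mathcal C\cap\Omega$ with $\|x^*\|=1$. By Property 2.1, $y^*=s^*Jx^*$.

Put $\eta=\varrho(z)$. There are $x\in\mathcal K^n$ near $x^*$ and $s\ge0$ near $s^*$ such that
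$$\|z-(x,sJx)\|+s\det(x)\lesssim\eta,\qquad\text{with }s\det(x)=0\text{ in case (a)}.\tag{15}$$
In case (a), take a nearest point of $\Omega$. In case (b), let $(x,y)$ be the projection of $z$ onto $\mathcal K^n\times\mathcal K^n$. Then $\|(x\circ y)_+\|\lesssim\eta$. The first entry of $x\circ y$ is nonnegative, so $\|x\circ y\|\le\sqrt2\|(x\circ y)_+\|$. With $s=y_1/x_1$, we obtain
$$y-sJx=\big(0,(x\circ y)_2/x_1\big),\qquad s\det(x)=\langle x,y\rangle+O(\eta),$$
which proves (15). Dividing $z$ and $x$ by $\|x\|$, and keeping $\eta$, we may assume that $\|x\|=1$.

Write $\mathcal C=\{(x,y)\mid Px+Qy=0\}$, and put
$$\sigma=s-s^*,\qquad A(\sigma)=P+(s^*+\sigma)QJ,\qquad E=\ker A(0).$$
Then $\|A(\sigma)x\|\lesssim\eta$. The projection $x'$ of $x$ onto $E$ satisfies $\|x-x'\|\lesssim\eta+|\sigma|$.

If $x^*$ is an interior point, then $s^*=0$ and $s\lesssim\eta$. The point $(x',0)\in\mathcal C\cap\Omega$ proves (14).

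Let $x^*\in\partial\mathcal K^n$. Take $\nu=1$ if $s^*=0$ and we are in case (b), and take $\nu=0$ otherwise. For $\sigma\neq0$, (15) shows that the number $\varepsilon$ of Lemma 3.2 satisfies $\varepsilon\le C_0\eta$ for a constant $C_0$.

If $\sigma^2>C_0\eta$, that lemma gives $D^\kappa\lesssim\eta$. By Property 2.1, the distance from $(x,sJx)$ to $\mathcal C\cap\Omega$ is $O(D)$. So (14) holds.

If $\sigma^2\le C_0\eta$, then $\|x-x'\|\lesssim\sqrt\eta$. When $s^*=0$ and $x'\in\mathcal K^n$, we again use $(x',0)$. In the remaining cases $\det(x)\lesssim\sqrt\eta$, either because $s^*>0$ or because the segment $[x,x']$ meets $\partial\mathcal K^n$. Lemma 3.1(a) then gives $x''\in E\cap\partial\mathcal K^n$ with $\|x-x''\|\lesssim\eta^{1/4}$. Since $(x'',s^*Jx'')\in\mathcal C\cap\Omega$ and $\kappa\ge4$, (14) follows. □

**Proposition 4.2** *Let $\mathcal K$ be given by (2), and let $F,G$ be affine with $S\ne\emptyset$. Then (4) holds on every bounded set with $\kappa=\Theta$ for $r_{\rm NR}$, and with $\kappa=2\Theta\le3\cdot13^N\Pi$ for $r$ and $\hat r$.*

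*Proof* Apply Lemma 3.4 to $\mathcal M=H(\mathbb R^n)$ and a point of $\Omega$ nearest to $H(\zeta)$. Then use (7), (12) and Lemma 2.1. □

The passage to global bounds uses two known growth arguments, those of Mangasarian and Ren (1994) and Chen (2006, Proposition 4.3).

**Proposition 4.3** *Let $F,G$ be affine with $S\neq\emptyset$. Let $\kappa$ and $\hat\kappa$ be the numbers given for $r$ and $\hat r$ by Proposition 4.1 or 4.2. Assume one of the following.*

(i) *The $R_0$-condition holds.*

(ii) *$F,G$ are jointly monotone, $\|H(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$, and $H(\bar\zeta)\in\operatorname{int}(\mathcal K\times\mathcal K)$ for some $\bar\zeta$.*

*Then $f_{\rm LT}$ and $\widehat{f_{\rm LT}}$ have bounded level sets, and on all of $\mathbb R^n$*
$$\operatorname{dist}(\cdot,S)\lesssim f_{\rm LT}^{1/(\beta\kappa)}+f_{\rm LT}^{1/2},\qquad\operatorname{dist}(\cdot,S)\lesssim\widehat{f_{\rm LT}}^{\,1/(2\hat\kappa)}+\widehat{f_{\rm LT}}^{\,1/2}.\tag{16}$$

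*Proof* We first show that
$$\|\zeta\|\lesssim1+r(H(\zeta))\qquad\forall\zeta\in\mathbb R^n.\tag{17}$$
If this fails, there is a sequence with $\|\zeta^j\|\to\infty$, $r(H(\zeta^j))/\|\zeta^j\|\to0$ and $\zeta^j/\|\zeta^j\|\to u\neq0$. Passing to the limit gives $H(u)-H(0)\in\Omega$, which (i) excludes.

Under (ii), put $(x,y)=H(\zeta)$ and $(\bar x,\bar y)=H(\bar\zeta)$. Joint monotonicity gives $\langle x-\bar x,y-\bar y\rangle\ge0$, that is,
$$\langle x,\bar y\rangle+\langle\bar x,y\rangle\le\langle x,y\rangle+\langle\bar x,\bar y\rangle.$$
As $\bar x,\bar y$ are interior points, the left side is at least $c(\|x\|+\|y\|)-Cr(x,y)$ for some $c>0$. The linear part of $H$ is injective, so (17) follows.

The inequality $r\lesssim\hat r$ holds globally, by the proof of Lemma 2.1. Hence (3) and (17) give $\|\zeta\|\lesssim1+f(\zeta)^{1/2}$ for either merit function $f$. This bounds the level sets and proves (16) where $f\ge1$. On the bounded set where $f\le1$, use (3) and (4). □

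If the $R_0$-condition fails, removing the constant terms of $F$ and $G$ makes $S$ unbounded. So (i) is necessary for the level sets to be bounded for every choice of constant terms.

## 5 Optimality of the exponents

The following lemma turns a subspace with high-order contact into an $R_0$ problem.

**Lemma 5.1** *Let $\mathcal C\subseteq\mathbb R^{2n}$ be a subspace of dimension $n+1$. Suppose that $\mathcal C\cap\Omega$ coincides with the ray $\mathbb R_+z^*$ near a point $z^*\ne0$. Let $\varrho$ be one of the three residuals, and suppose that points $z(t)\in\mathcal C$ satisfy*
$$z(t)=z^*+tw+o(t),\quad w\notin\mathbb Rz^*,\qquad\varrho(z(t))=O(t^{\kappa_0})\qquad(t\downarrow0).$$
*Then there is a solvable affine $R_0$ problem for which (4) fails for every $\kappa<\kappa_0$.*

*Proof* Let $h$ be the inner product with an interior point of $\mathcal K\times\mathcal K$. Let $H$ be an affine bijection of $\mathbb R^n$ onto $\{z\in\mathcal C\mid h(z)=1\}$. The $R_0$-condition holds because $h>0$ on $\Omega\setminus\{0\}$.

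Put $\zeta(t)=H^{-1}(z(t)/h(z(t)))$. This curve leaves an isolated solution with nonzero velocity. So $\operatorname{dist}(\zeta(t),S)\gtrsim t$, whereas $\varrho(H(\zeta(t)))=O(t^{\kappa_0})$. □

**Proposition 5.1** *For every $n\ge3$, none of the numbers $\kappa$ in Proposition 4.1 can be decreased, even for $R_0$ problems with $G(\zeta)=\zeta$. For $\psi=\psi_1$, the corresponding powers $1/(\beta\kappa)$ and $1/(2\hat\kappa)$ in (16) cannot be increased.*

*Proof* We first construct an invertible matrix $V$ such that $v(\sigma)=V(1,\sigma,\dots,\sigma^{n-1})^{\rm T}$ satisfies
$$\det(v(\sigma))=c\,\sigma^{2n-2},\qquad c\neq0,\qquad c>0\text{ if }n\text{ is odd}.\tag{18}$$
Let $l=\lfloor(n-1)/2\rfloor$. List the polynomial $(1+\sigma^2)^l$, followed by the real and imaginary parts of
$$l^{-1/2}(1+\mathrm i\sigma)^{l+j}(1-\mathrm i\sigma)^{l-j},\qquad j=1,\dots,l.$$
Divided by $(1+\sigma^2)^l$, these become nonzero multiples of $1$, $\cos j\vartheta$ and $\sin j\vartheta$, where $\vartheta=2\arctan\sigma$. So they form a basis of the polynomials of degree at most $2l$, and the listed vector has $\det\equiv0$.

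If $n$ is even, append the entry $\sigma^{n-1}$. This gives (18) with $c=-1$. If $n$ is odd, let $V_0$ be the coefficient matrix of the list. Adding a small $c>0$ to the last diagonal entry of $V_0^{\rm T}JV_0$ preserves its signature. The result is therefore $V^{\rm T}JV$ for an invertible $V$, which satisfies (18). Changing the sign of $V$ if necessary, we have $v(0)\in\partial\mathcal K^n\setminus\{0\}$.

Fix $s^*\in\{0,1\}$. For $m=(m_0,\dots,m_n)$, put $a=(m_0,\dots,m_{n-1})$ and $a'=(m_1,\dots,m_n)$. The subspace
$$\mathcal C=\{(Va,\ JV(s^*a+a'))\mid m\in\mathbb R^{n+1}\}$$
has dimension $n+1$. Taking $m=(1,t,\dots,t^n)$ gives the curve
$$z(t)=\big(v(t),(s^*+t)Jv(t)\big),$$
whose velocity at $0$ is not parallel to $z(0)$.

By Property 2.1, a point of $\mathcal C\cap\Omega$ near $z(0)$ has $a'=\sigma a$ for a small $\sigma$, and $(s^*+\sigma)\sigma^{2n-2}=0$. Thus $\sigma=0$, and the point lies on the ray through $z(0)$. It remains to estimate the residuals in Lemma 5.1.

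(a) Take $s^*=1$. By (18), $v(t)$ is within $O(t^{2n-2})$ of $\partial\mathcal K^n$. Hence $\operatorname{dist}(z(t),\Omega)=O(t^{2n-2})$. This settles $r_{\rm NR}$, and also $\hat r$ for even $n$.

(b) For odd $n$, take $s^*=0$. When $t>0$ is small, both components of $z(t)$ lie in $\mathcal K^n$, and their Jordan product is $c\,t^{2n-1}e$. So $\hat r(z(t))=c\,t^{2n-1}$.

(c) Take $s^*=1$ and put $\gamma=V^{\rm T}Jv(0)\neq0$. At $z(0)$, the gradients of $\det(x)$ and $\det(y)$ with respect to $m$ are $2(\gamma,0)$ and $2(\gamma,0)+2(0,\gamma)$. They are linearly independent, and both functions are $O(t^{2n-2})$ at $z(t)$. The implicit function theorem gives
$$(\tilde x,\tilde y)\in\mathcal C\cap(\partial\mathcal K^n\times\partial\mathcal K^n),\qquad(\tilde x,\tilde y)=z(t)+O(t^{2n-2}).$$
Along this curve,
$$2(1+t)\,r(\tilde x,\tilde y)=2(1+t)\langle\tilde x,\tilde y\rangle=-\det\big(\tilde y-(1+t)J\tilde x\big)=O(t^{4n-4}).$$

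The projection $(x,y)\mapsto y$ maps $\mathcal C$ onto $\mathbb R^n$ with a one-dimensional kernel. Choose $h$ in Lemma 5.1 to be nonzero on this kernel. Then $y$ can serve as the variable $\zeta$, so that $G(\zeta)=\zeta$.

Finally, let $\psi=\psi_1$. Then $\widehat{f_{\rm LT}}\le\hat r(H)^2$ everywhere, and $f_{\rm LT}=r(H)^\beta/\beta$ along the curve in (c). This proves the last assertion. □

For products, our first construction adapts the classical chain of powers; see Basu and Mohammad-Nezhad (2024, Example 1). The second inserts a further power between neighbouring cones by forcing equality in the Cauchy–Schwarz inequality.

**Proposition 5.2** *For every cone (2), the lower bounds in (6) hold, even if only $R_0$ problems are considered.*

*Proof* In the $i$th second-order cone, consider the pairs
$$x=\Big(\frac{1+\|u_i\|^2}2,\ \frac{1-\|u_i\|^2}2,\ u_i\Big),\qquad y=(1+\sigma_i)Jx,\qquad u_i\in\mathbb R^{n_i-2},\quad\sigma_i>-1.\tag{19}$$
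They are exactly the complementary pairs with $y\ne0$ that satisfy the *normalization*: the first two entries of $x$ add up to 1.

On these pairs, $u_i$, $\|u_i\|^2$, $\sigma_i$ and $\sigma_iu_i$ are affine functions of $(x,y)$. Indeed, $\|u_i\|^2$ and $1+\sigma_i$ are the differences of the first two entries of $x$ and of $y$, and $-\sigma_iu_i$ is the tail of $x+y$. We use these identities to read the equations below as affine equations in $(x,y)$.

Each construction produces an affine subspace $\mathcal M\not\ni0$ of dimension $n$ and an isolated point $z^*$ of $\mathcal M\cap\Omega$. It also produces a regular analytic curve in $\Omega$ through $z^*$ whose distance from $\mathcal M$ is $O(t^{\kappa_0})$, with $\kappa_0\ge2$. Projecting the curve onto $\mathcal M$ and applying Lemma 5.1 to $\operatorname{span}\mathcal M$ gives $\theta_{\rm NR}\ge\kappa_0$.

*First construction.* On $\mathbb R_+^{n_0}$ impose $x=y$, which forces $x=y=0$ in $\Omega$. In each other factor impose the normalization and
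$$u_{i,1}=\sigma_i,\qquad u_{i,j+1}=\sigma_iu_{i,j}\quad(1\le j\le n_i-3),\qquad\sigma_iu_{i,n_i-2}=\sigma_{i+1},$$
where $\sigma_{N+1}:=0$. These are $n$ independent affine equations. On the pairs (19) they give $\sigma_{i+1}=\sigma_i^{n_i-1}$, so all $\sigma_i$ and $u_i$ vanish. Omitting the very last equation leaves a curve with parameter $t=\sigma_1$, and $\kappa_0=\prod_i(n_i-1)$.

*Second construction.* Let $T$ be the number of indices $i\ge1$ with $n_i\ge48$. If $T\le1$, then $48^{1-2N}\Pi\le n_1/48$, and the first construction suffices.

Let $T\ge2$, and put $a_i=\lfloor n_i/24\rfloor\ge2$ for $i\le T$. In the $i$th factor, select disjoint groups of entries of $u_i$ and name them
$$\omega_i\in\mathbb C^{4a_i}=\mathbb R^{8a_i},\qquad p_i\in\mathbb R^{a_{i+1}}\ \text{and}\ c_i\in\mathbb R\quad(i<T),\qquad q_{i-1}\in\mathbb R^{a_i}\quad(i>1).$$
These coordinates and the first two of the factor are called *used*. Their number is at most $10a_i+3\le n_i/2$. The other coordinates of the factor are called *spare*. Equations forcing them to vanish are added at the end, so for now we take them to be zero.

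Impose the normalization and
$$(1-\mathrm i\sigma_i)\,\omega_{i,j}=(1+\mathrm i\sigma_i)\,\omega_{i,j-1},\qquad1\le j\le4a_i,\qquad\omega_{i,0}:=1.\tag{20}$$
Then $\omega_{i,j}=\exp(\mathrm ij\vartheta_i)$ with $\vartheta_i=2\arctan\sigma_i$, and $\|\omega_i\|^2=4a_i$. Put
$$t_i=\sin\vartheta_i,\qquad\alpha_i=1+t_i^{a_i}.$$
Every polynomial in $t_i$ of degree at most $4a_i$ is a real affine function of $\omega_i$, and is read as such below.

For $i<T$ and $b=a_{i+1}$, require that there be numbers $v_0,\dots,v_b$ with
$$v_0=\alpha_i,\quad v_b=t_{i+1},\quad p_{i,j}=v_{j-1}-v_j,\quad q_{i,j}=v_{j-1}+v_j,\quad c_i=\alpha_i^2+t_{i+1}^2.\tag{21}$$
Eliminating the $v_j$ leaves $b+2$ affine equations. For $i\le T$, also impose
$$\|u_i\|^2=4a_i+\mathbf 1_{\{i<T\}}\big(2\alpha_i^4+2t_{i+1}^4\big)+\mathbf 1_{\{i>1\}}.\tag{22}$$
The last equation is
$$t_T^{a_T}=0.\tag{23}$$
All these equations hold at the point $z^*$ where $\sigma_i=0$, $\omega_{i,j}=1$, $c_i=1$ and $p_i=q_i=(1,0,\dots,0)$.

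We now solve (20)–(22) in $\Omega$ near $z^*$. Put $\tau_i=\alpha_i^2-t_{i+1}^2$, which is close to 1. Telescoping in (21) gives $\langle p_i,q_i\rangle=\tau_i$. Hence
$$\|p_i-\tau_iq_i\|^2=(\|p_i\|^2-\tau_i^2)+\tau_i^2(\|q_i\|^2-1).$$
Since $\tau_i^2+c_i^2=2\alpha_i^4+2t_{i+1}^4$, equation (22) says that
$$\mathbf 1_{\{i<T\}}(\|p_i\|^2-\tau_i^2)+\mathbf 1_{\{i>1\}}(\|q_{i-1}\|^2-1)=0.$$
Adding these equations with the positive weights $\gamma_i=\tau_1^2\cdots\tau_{i-1}^2$ yields
$$\sum_{i<T}\gamma_i\|p_i-\tau_iq_i\|^2=0.$$
So $p_i=\tau_iq_i$ for all $i<T$. Conversely, these equalities and $\langle p_i,q_i\rangle=\tau_i$ give $\|q_i\|=1$ and $\|p_i\|=\tau_i$, and hence (22).

By (21), $p_i=\tau_iq_i$ means that $v_j=v_{j-1}(1-\tau_i)/(1+\tau_i)$ for every $j$. This determines $p_i$ and $q_i$, and leaves the single condition
$$t_{i+1}=\alpha_i\Big(\frac{1-\tau_i}{1+\tau_i}\Big)^{a_{i+1}},\qquad\text{where}\quad1-\tau_i=-2t_i^{a_i}-t_i^{2a_i}+t_{i+1}^2.$$
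By the implicit function theorem, this condition has a unique small solution. It is analytic in $t_i$ and satisfies
$$t_{i+1}=(-t_i^{a_i})^{a_{i+1}}(1+o(1)).$$
Thus (20)–(22) define a regular analytic curve in $\Omega$ with parameter $t_1$. Along it, the left side of (23) vanishes to the exact order
$$\kappa_0=a_T\prod_{i<T}a_ia_{i+1}=a_1a_2^2\cdots a_T^2\ge48^{1-2N}\,\Pi.$$
Here we used $a_i\ge n_i/48$ for $i\le T$ and $n_i<48$ for $i>T$. In particular, (23) isolates $z^*$.

It remains to arrange that $\dim\mathcal M=n$. The number of used coordinates is
$$n'=\sum_{i\le T}(2+8a_i)+\sum_{i<T}(2a_{i+1}+1).$$
The normalizations and (20)–(23) involve only used coordinates of $x$ and $y$. The number of these equations is
$$\sum_{i\le T}(2+8a_i)+\sum_{i<T}(a_{i+1}+2)+1\le n'.$$
Write their rank as $n'-k$, where $0\le k\le n'$. There are at least $n'$ spare coordinates. On $k$ of them impose $x_j=y_j=0$. On the other spare coordinates, and on all remaining factors of $\mathcal K$, impose $x_j=y_j$.

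The total rank is now $n$. Near $z^*$ in $\Omega$, the new equations hold exactly when these coordinates vanish, by (19) and complementarity. The preceding analysis therefore applies to the resulting subspace $\mathcal M$. □

Together with Lemma 2.1 and Sect. 4, this proves (5) and (6).

## 6 Final remarks

For solvable affine problems, both classes of merit functions give Hölder error bounds on bounded sets without any monotonicity. On one cone the optimal exponents are given by (5). They show that the Jordan product residual has about twice the Hölder exponent of the inner product residual. For products, (6) gives the exact order of growth in the cone dimensions for each fixed $N$. The factors $48^{1-2N}$ and $3\cdot13^N$ have not been optimized.

Our results concern affine data and the worst case over such data. For jointly strongly monotone maps, including nonlinear ones, Chen's bound with $\kappa=2$ remains the one to use. Some restriction on the data is unavoidable once strong monotonicity is dropped. For example, take $\mathcal K=\mathbb R_+$, $G(\zeta)=\zeta$ and $F(\zeta)=(\zeta-1)\exp(-1/(\zeta-1)^2)$, with $F(1)=0$. This problem is smooth, monotone and strictly feasible, yet it has no Hölder error bound at its solution $\zeta=1$.

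## References

Basu S, Mohammad-Nezhad A (2024) Improved effective Łojasiewicz inequality and applications. Forum Math Sigma 12; arXiv:2211.10034

Chen J-S (2006) Two classes of merit functions for the second-order cone complementarity problem. Math Meth Oper Res 64:495–519

Chen J-S (2007) Conditions for error bounds and bounded level sets of some merit functions for the second-order cone complementarity problem. J Optim Theory Appl 135:459–473

Chi X, Wan Z, Hao Z (2013) A two-parametric class of merit functions for the second-order cone complementarity problem. J Appl Math 2013, Article 571927

Harris J (1992) Algebraic geometry: a first course. Springer, New York

Heintz J (1983) Definability and fast quantifier elimination in algebraically closed fields. Theoret Comput Sci 24:239–277

Kollár J (1999) An effective Łojasiewicz inequality for real polynomials. Period Math Hungar 38:213–221

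Li G, Mordukhovich BS, Phạm TS (2015) New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. Math Program 153:333–362

Liu Y-J, Zhang L-W, Wang Y-H (2006) Some properties of a class of merit functions for symmetric cone complementarity problems. Asia-Pacific J Oper Res 23:473–495

Luo Z-Q, Tseng P (1997) A new class of merit functions for the nonlinear complementarity problem. In: Ferris MC, Pang J-S (eds) Complementarity and variational problems: state of the art. SIAM, Philadelphia, pp 204–225

Mangasarian OL, Ren J (1994) New improved error bounds for the linear complementarity problem. Math Program 66:241–255

Miao X-H, Chen J-S (2013) Error bounds for symmetric cone complementarity problems. Numer Algebra Control Optim 3:627–641

Robinson SM (1981) Some continuity properties of polyhedral multifunctions. Math Program Stud 14:206–214

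Tseng P (1998) Merit functions for semi-definite complementarity problems. Math Program 83:159–185

Ye JJ, Zhou J (2018) Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems. Math Program 171:361–395

Zhang L-H, Yang WH (2014) An efficient algorithm for second-order cone linear complementarity problems. Math Comp 83:1701–1726
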